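# Private Federated Learning of Gibbs Distributions: Sampling and Integrating Succinct Log-Concave Densities in $\widetilde\Theta(\sqrt d)$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning (FL) usually returns a single model. Bayesian inference and model comparison need the whole Gibbs distribution of the loss and its normalizing constant. For non-smooth losses, known methods obtain these from long sequential random walks. We show that about $\sqrt d$ rounds of interaction suffice in dimension $d$. Let $f$ be an unknown convex function with values in $[0,B]$, taken from a known class whose epigraphs have VC dimension $V$. Our algorithm learns $e^{-f}$ to relative $L^1$ error $\alpha$ in $\mathcal O(1+\sqrt d\ln B)$ rounds of $\widetilde{\mathcal O}(V)\cdot\mathrm{poly}(d/\alpha)$ comparison queries. It needs no smoothness, rounding or warm start. Consequently, well-bounded convex bodies of polynomial description can be sampled, and their volumes estimated, in $\widetilde{\mathcal O}(\sqrt d)$ rounds of membership queries. With $Q$ queries per round and polynomial $V$ and $B$, the optimal number of rounds is $\sqrt{d/\ln Q}$ up to one factor of $\ln d$, for all $Q$ from polynomial to exponential. In FL, each client sends at most one $\epsilon$-differentially private bit about its data, and the server obtains a synthetic dataset with nearly the same Gibbs distributions as the pooled data. The bounds count rounds and queries. Computation at the server is unrestricted.

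## I. Introduction

In FL, a parameter server (PS) fits a model to data that remain with many clients [1]. Three constraints shape the algorithms. (i) *Communication:* every round requires synchronization, so rounds often dominate the running time. (ii) *Partial client participation (PCP):* only some clients take part in a round. (iii) *Privacy:* the PS is not trusted, so each client's messages should satisfy differential privacy (DP). Li, Wang, Chang and Chi [2] study these constraints together for convex non-smooth losses. Their method seeks a minimizer, and its stated number of rounds grows quadratically in the inverse accuracy.

A more informative target is the Gibbs distribution $\pi_\beta\propto e^{-\beta F}$ of the global loss $F$. It is the tempered Bayesian posterior, and it is the output law of the exponential mechanism [3]. Its normalizing constant is the marginal likelihood, and for large $\beta$ its samples nearly minimize $F$. Sampling and integrating such densities includes the classical problem of computing the volume of a convex body [4].

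This paper asks how many rounds these tasks need when the loss is non-smooth and polynomially many evaluations can be made in each round.

### A. Related works

The statistical cost of FL without a trusted server is determined in [5], [6]. For non-smooth losses, the method of [6] reaches the optimal error $\alpha$ in $\widetilde{\mathcal O}(1/\alpha)$ rounds. A single locally private round is not enough [7]. Nemirovski [8] introduced the parallel query model for convex minimization. Bubeck et al. [9] proved a lower bound of $\widetilde\Omega(\sqrt d)$ rounds in that model and gave a method with $\widetilde{\mathcal O}(d^{1/3}\alpha^{-2/3})$ rounds; see also [10]. These works concern minimization.

For smooth potentials with a log-Sobolev inequality, parallel Langevin methods sample in a number of rounds that is polylogarithmic in $d$ and polynomial in the condition number $\kappa$ [11]. Lower bounds for parallel log-concave sampling appear in [12], [13]. For non-smooth potentials and convex bodies, simulated annealing needs only $\widetilde{\mathcal O}(\sqrt d)$ temperatures [14], [15], but it runs a random walk of polynomial length at each one. Recent work has reduced the total number of queries in such pipelines [16]. We know of no earlier method that samples or integrates the non-smooth densities considered here in $o(d)$ rounds. Table I gives a comparison.

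**Table I. Rounds of interaction**

| Method | Output | Objective | Rounds |
|---|---|---|---|
| FedSPD-DP [2] | minimizer | non-smooth | $\mathcal O(\alpha^{-2})$ |
| Gao et al. [6] | minimizer | non-smooth | $\widetilde{\mathcal O}(\alpha^{-1})$ |
| Bubeck et al. [9] | minimizer | non-smooth | $\widetilde{\mathcal O}(d^{1/3}\alpha^{-2/3})$ |
| Parallel Langevin [11] | sample | smooth | $\mathrm{poly}(\kappa,\ln(d/\alpha))$ |
| Annealed walks [14], [15] | samples, integral | non-smooth | $\widetilde{\mathcal O}(\sqrt d)\times$ mixing time |
| This paper | density, integral | non-smooth, polynomial VC dimension | $\widetilde\Theta(\sqrt d)$ |

### B. Contributions

- We give an algorithm that learns a log-concave density from any class of polynomial VC dimension in $\widetilde{\mathcal O}(\sqrt d)$ rounds of polynomially many queries (Theorem 2). We call such classes *succinct*. The same bound follows for sampling, integration and volume computation (Corollary 1).
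- We implement the algorithm in FL with heterogeneous data, PCP and pure client-level DP (Theorems 1 and 3).
- We show that the tradeoff between rounds and queries per round is optimal up to one logarithmic factor (Theorem 4).

Several ingredients are borrowed. The cooling schedule is from [14], [15], and hypothesis elimination is standard in active learning [17]. Small synthetic datasets are from [18], and the one-bit messages are randomized response [19]. The lower bound adapts the constructions of [8], [9]. The new ingredient replaces the random walk. We prove that the hypotheses surviving at one temperature have a union of small mass at the next, so one batch of queries can test all of them there.

**Synopsis:** Section II states the problems. Section III presents the algorithm and its privacy guarantee. Section IV gives the upper and lower bounds, and Section V concludes. Proofs are in the appendices.

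**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its unit ball. A convex body is a compact convex set with nonempty interior. For sets, $+$ and $-$ are Minkowski operations and $\triangle$ is symmetric difference. Put $D=d+1$. The last coordinate of $(x,s)\in\mathbb R^D$ is its *height*, and $\mathrm{ht}(S)$ is the difference between the largest and smallest heights in $S$. The measure $\mu_\beta$ on $\mathbb R^D$ has density $e^{-\beta s}$.

## II. Problem Statement and Preliminaries

### A. Federated Learning

There are $N$ clients. Client $i$ holds a nonempty dataset $\mathcal D_i$ of records from a set $\Xi$ with $|\Xi|\le 2^p$. The datasets may be unrelated. Models lie in a convex body $\mathcal X\subseteq\mathbb B\subset\mathbb R^d$. The public loss $\ell(x;\xi)\in[0,1]$, which includes any regularizer, is convex and $1$-Lipschitz in $x$. Let

$$
F_i(x)=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}\ell(x;\xi),\qquad F=\frac1N\sum_{i=1}^NF_i .
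$$

Problem $(\mathcal P1)$ is to learn $e^{-\beta F}$ in relative $L^1$ error for all $\beta\in[1,B]$.

### B. The Parallel Query Model

We solve $(\mathcal P1)$ through a more general problem. Let $\mathcal X\subset\mathbb R^d$ be any known convex body. For $h:\mathcal X\to\mathbb R$, write $E_h=\{(x,s):x\in\mathcal X,\ s\ge h(x)\}$.

**Assumption 1.** The unknown function $f$ belongs to a known countable class $\mathcal F$ of continuous convex functions $\mathcal X\to[0,B]$, where $B\ge1$. The family $\{E_h:h\in\mathcal F\}$ has VC dimension at most $V$.

Countability serves only to avoid questions of measurability.

**Assumption 2.** A query $(x,s)$ with $x\in\mathcal X$ asks whether $f(x)\le s$. The answer is correct if $|s-f(x)|>\zeta$, and may be arbitrary otherwise.

All queries of a round are chosen before any of their answers is seen. Problem $(\mathcal P2)$ is to find $\hat f\in\mathcal F$ such that

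$$
\int_{\mathcal X}\big|e^{-\beta\hat f}-e^{-\beta f}\big|\le\alpha\int_{\mathcal X}e^{-\beta f}\qquad\text{for all }\beta\in[1/B,1]. \tag{1}
$$

Then the two integrals agree to relative error $\alpha$, and the normalized densities are within total variation distance $\alpha$. Samples can therefore be drawn with no further queries.

Put $Z(\beta)=\mu_\beta(E_f)$. Integrating out the height shows that (1) is equivalent to

$$
\mu_\beta(E_{\hat f}\triangle E_f)\le\alpha Z(\beta)\qquad\text{for all }\beta\in[1/B,1]. \tag{2}
$$

We use three known facts.

**Lemma 1.**

(a) [20] Marginals of log-concave functions are log-concave. For compact $S,S'\subset\mathbb R^D$ and $\sigma\in(0,1)$,
$$\mu_\beta\big((1-\sigma)S+\sigma S'\big)\ge\mu_\beta(S)^{1-\sigma}\mu_\beta(S')^{\sigma}.$$

(b) [21] A convex body $I\subset\mathbb R^D$ with centroid $c$ satisfies $-(I-c)\subseteq D(I-c)$. Hence $I-I\subseteq(D+1)(I-c)$.

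(c) [22] There is an absolute constant $C_0$ with the following property. Fix a family of sets of VC dimension at most $V'\ge1$, and draw at least $C_0\omega^{-2}(V'+\ln(1/\delta'))$ i.i.d. points. With probability at least $1-\delta'$, the empirical frequency of every set in the family is within $\omega$ of its probability.

### C. Differential Privacy

**Definition 1.** A protocol is *client-level $\epsilon$-DP* if, for every client $i$ and every behavior of the PS and the other clients, replacing $\mathcal D_i$ by any other dataset changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

## III. Federated Annealed Elimination with DP

### A. Proposed Algorithm

The inputs are an accuracy $\alpha\in(0,1/2]$, a failure probability $\delta\in(0,1)$ and a parameter $\lambda\in[1,D]$ that trades rounds for queries. The schedule is

$$
\theta=\sqrt{\lambda/D},\qquad \beta_t=\frac{(1+\theta)^{t-1}}B,\qquad T=\max\{t:\beta_t\le1\}. \tag{3}
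$$

The remaining parameters are

$$
\begin{gathered}
A=80D+4\ln(1/\alpha),\qquad \eta=(10A)^{-4},\qquad \chi=\frac{\alpha\eta}{64A},\qquad \tau=\frac{e^{-\lambda}\chi^2}6,\\
n=1+\lceil1/\tau\rceil,\qquad \omega=\frac\tau{15n},\qquad \zeta=\frac\omega6,\qquad
Q=\Big\lceil\frac{C_0\,(V+1+\ln(T/\delta))}{\omega^2}\Big\rceil .
\end{gathered} \tag{4}
$$

Only $Q$ depends on $V$. For $h\in\mathcal F$, define the *core* and the *halo*

$$
L_h^\beta=E_h\cap\{s\le\min h+A/\beta\},\qquad H_h^\beta=L_h^\beta+\eta\,(L_h^\beta-L_h^\beta). \tag{5}
$$

The core carries almost all the mass of $E_h$. The halo is slightly larger, so queries in it also test where $E_h$ ends.

**Algorithm 1: Annealed elimination**

1. Set $\mathcal F_0=\mathcal F$, $C=\mathcal X\times[0,(A+1)B]$ and $G_1=C+\eta(C-C)$.
2. For $t=1,\dots,T$:
   1. *Covering (PS side, $t\ge2$).* Set $G_t=H_h^{\beta_t}$ for any $h\in\mathcal F_{t-1}$. While fewer than $n$ halos have been used and some $h\in\mathcal F_{t-1}$ has $\mu_{\beta_t}(H_h^{\beta_t}\setminus G_t)>\tau\mu_{\beta_t}(G_t)$, replace $G_t$ by $G_t\cup H_h^{\beta_t}$.
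   2. *Sampling (PS side).* Draw $Q$ independent points from $\mu_{\beta_t}$ restricted to $G_t$ and normalized.
   3. *Answers (client side).* Query all these points in parallel. Points with $x\notin\mathcal X$ receive the answer "no" without a query.
   4. *Elimination (PS side).* Let $\mathcal F_t$ consist of those $h\in\mathcal F_{t-1}$ for which membership in $E_h$ contradicts at most $2\omega Q$ answers. Report failure if $\mathcal F_t$ is empty.
3. Output any $\hat f\in\mathcal F_T$.

To solve $(\mathcal P1)$, we specify the class and the way clients answer. Put

$$
\varrho=\frac\zeta{2B},\qquad k=\Big\lceil\frac{4d\ln(9/\varrho)}{\varrho^2}\Big\rceil,\qquad c_\epsilon=\tanh(\epsilon/2),\qquad J=\Big\lceil\frac{\ln(2QT/\delta)}{2c_\epsilon^2\varrho^2}\Big\rceil .
$$

**Hypothesis class:** $\mathcal F$ consists of the functions $\frac Bk\sum_{j=1}^k\ell(\cdot\,;\xi_j)$ with $\xi_1,\dots,\xi_k\in\Xi$. We may take $V=kp$.

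**Partial client participation:** For each query $(x,s)$, the PS draws $J$ clients uniformly with replacement. The first time client $i$ is drawn, it returns a bit that equals $1$ with probability

$$
\tfrac12+c_\epsilon\big(F_i(x)-\tfrac12\big). \tag{6}
$$

If drawn again, it returns a fair coin flip. From the mean $\bar b$ of the $J$ bits, the PS computes $\widetilde F(x)=\frac12+(\bar b-\frac12)/c_\epsilon$. It answers "yes" if $B\widetilde F(x)\le s$. A round involves at most $K=QJ$ clients. We call this protocol FedAE-DP.

### B. Privacy Analysis

**Theorem 1.** FedAE-DP is client-level $\epsilon$-DP over all $T$ rounds together.

*Proof:* See Appendix A.

## IV. Convergence Analysis

### A. Convergence Result

**Theorem 2.** Under Assumptions 1 and 2, with the parameters (3)–(4), the output of Algorithm 1 satisfies (1) with probability at least $1-\delta$. The numbers of rounds and of queries per round satisfy

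$$
T\le1+2\sqrt{\frac{d+1}\lambda}\,\ln B,\qquad Q\le\big(V+1+\ln(T/\delta)\big)\,e^{4\lambda}\,(d/\alpha)^{\mathcal O(1)}. \tag{7}
$$

*Proof:* See Appendix B.

**Corollary 1.** Consider a known countable family of convex bodies with VC dimension at most $V$, each containing $\mathbb B$ and contained in $R\mathbb B$. Given a membership oracle for an unknown member $\mathcal C$, one can find a member $\hat{\mathcal C}$ with

$$
\mathrm{vol}(\hat{\mathcal C}\triangle\mathcal C)\le2\alpha\,\mathrm{vol}(\mathcal C)
$$

with probability at least $1-\delta$. The rounds and queries obey (7) with $B=2(d+1)R$.

**Theorem 3.** Let $B\ge e$, $\epsilon\in(0,1]$ and $\lambda=\min\{\ln B,D\}$. There is $N_0=\mathrm{poly}(d,p,B,1/\alpha,1/\epsilon,1/\delta)$ such that the following holds for $N\ge N_0$. FedAE-DP uses $\mathcal O(\sqrt{d\ln B}+\ln B)$ rounds. With probability at least $1-3\delta$, it returns $k$ synthetic records whose average loss $\hat F$ satisfies

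$$
\int_{\mathcal X}\big|e^{-\beta\hat F}-e^{-\beta F}\big|\le2\alpha\int_{\mathcal X}e^{-\beta F}\qquad\text{for all }\beta\in[1,B]. \tag{8}
$$

When (8) holds, a sample $x$ with density proportional to $e^{-B\hat F}$ has $\mathbb E F(x)-\min F\le d/B+2\alpha$.

*Proofs:* See Appendix C.

**Remark 1 (Impact of the class).** The class affects the number of queries but not the number of rounds. A finite class has $V\le\log_2|\mathcal F|$. If membership is decided by a program with $a$ real parameters and $b$ arithmetic operations and comparisons, then $V=\mathcal O(ab)$ [23]. This covers polytopes and spectrahedra of polynomial size. Because Assumption 2 tolerates errors, it is enough for the true function to lie within $\zeta$ of the class. Thus convex functions that polynomial-size circuits evaluate to error $\zeta/2$ are covered as well: keep one convex representative per circuit.

**Remark 2 (Impact of DP and PCP).** Stronger privacy increases the number of clients per round in proportion to $1/\epsilon^2$. It leaves $T$ unchanged, and the privacy loss does not accumulate over rounds.

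### B. Lower Bound

**Theorem 4.** Let $Q\ge1$ be arbitrary, put $M=\big\lfloor\frac1{16}\sqrt{d/\ln(200Qd)}\big\rfloor$, and suppose $M\ge1$. There is a class of at most $2^{dM+1}$ convex functions $\sqrt d\,\mathbb B\to[0,64d^{3/2}]$, with an oracle returning exact values and subgradients, such that the following holds for every randomized algorithm with fewer than $M$ rounds of $Q$ queries.

(i) If the algorithm outputs a point, then for some $f$ its law is at total variation distance at least $0.9$ from the density proportional to $e^{-f}$.

(ii) If it outputs a number, then for some $f$ this number is within a factor $e^{d/3}$ of $\int e^{-f}$ with probability at most $0.51$.

Statement (ii) also holds for estimating volume by membership queries, for a family of at most $2^{dM+1}$ convex bodies in $\mathbb R^{101d}$ lying between $\mathbb B$ and $(\sqrt d+3)\mathbb B$.

*Proof:* See Appendix D.

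**Remark 3 (Impact of the batch size).** Let $V$ and $B$ be sufficiently large fixed polynomials in $d$, and let $\alpha,\delta$ be small constants. For a budget $d^c\le Q\le e^d$ with $c$ large, take $\lambda=\frac18\ln Q$. Theorems 2 and 4 place the worst-case round complexity of sampling, integration and volume computation between

$$
\Omega\big(\sqrt{d/\ln Q}\big)\quad\text{and}\quad\mathcal O\big(\sqrt{d/\ln Q}\,\ln d\big).
$$

**Remark 4 (Limitations).** Algorithm 1 searches over $\mathcal F$ and is not a polynomial-time algorithm. The exponents in (7) are large, and Theorem 3 does not attain the optimal sample size. Theorem 4 concerns methods that access the objective through queries, and not arbitrary FL protocols.

## V. Conclusion

For succinct log-concave densities, sampling, integration and learning the entire density all take $\widetilde\Theta(\sqrt d)$ rounds of polynomially many queries. The upper bound survives in FL when clients are sampled at random and each reveals one private bit. Two questions remain open. One is whether the same number of rounds can be achieved in polynomial time. The other is whether it suffices for sampling from an arbitrary black-box convex body. Our method does not cover that case, because it learns the body, and learning general convex sets requires superpolynomially many queries [24].

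## Appendix A: Proof of Theorem 1

Only the first bit sent by client $i$ depends on $\mathcal D_i$. Given any earlier history, each value of that bit has probability in $[(1-c_\epsilon)/2,(1+c_\epsilon)/2]$ by (6). The ratio of these endpoints is $e^\epsilon$. The conditional law of every other message, given the preceding transcript, does not depend on $\mathcal D_i$. The likelihood ratio of the whole transcript is therefore at most $e^\epsilon$. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

The first lemma collects standard annealing estimates (cf. [14], [15]).

**Lemma 2.**

(a) For every $h\in\mathcal F$ and $\beta>0$, we have $\mu_\beta(E_h\setminus L_h^\beta)\le\chi\,\mu_\beta(E_h)$.

(b) Let $H\subset\mathbb R^D$ be a convex body, let $S\subseteq H$ be measurable, and let $\beta\le\beta'\le(1+\theta)\beta$. Then
$$
\frac{\mu_{\beta'}(S)}{\mu_{\beta'}(H)}\le\Big(e^\lambda\,\frac{\mu_\beta(S)}{\mu_\beta(H)}\Big)^{1/2}.
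$$

*Proof:* (a) Let $z^*$ be a lowest point of $E_h$. The map $z\mapsto(z+z^*)/2$ sends $E_h$ into itself and has Jacobian $2^{-D}$. It lowers each point of $E_h\setminus L_h^\beta$ by at least $A/(2\beta)$. Hence
$$\mu_\beta(E_h\setminus L_h^\beta)\le2^De^{-A/2}\mu_\beta(E_h).$$
By (4), $2^D/\alpha\le e^{A/4}$. Since $A\ge160$, we also have $e^{A/4}\ge6.4\cdot10^5A^5=\alpha/\chi$. Together these give $2^De^{-A/2}\le\chi$.

(b) We have $\beta^D\mu_\beta(H)=\mu_1(\beta H)$, and the set $\{(z,\beta):\beta>0,\ z\in\beta H\}$ is convex. By Lemma 1(a), $\beta^D\mu_\beta(H)$ is log-concave in $\beta$. With $\beta''=2\beta'-\beta$, this yields

$$
\frac{\mu_\beta(H)\,\mu_{\beta''}(H)}{\mu_{\beta'}(H)^2}\le\Big(\frac{\beta'^2}{\beta\beta''}\Big)^D\le(1+\theta^2)^D\le e^\lambda .
$$

The Cauchy–Schwarz inequality gives $\mu_{\beta'}(S)^2\le\mu_\beta(S)\,\mu_{\beta''}(H)$, and the claim follows. ∎

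For a convex body $I\subset\mathbb R^D$, write $P(I)=I+8A(I-I)$.

**Lemma 3.** Suppose $\mathrm{ht}(I)\le2A/\beta$ and put $P=P(I)$. Let $U$ be a finite union of compact convex sets, each containing $I$ and contained in $P$. Then

$$
\mu_\beta\big(U+\eta(P-P)\big)\le1.1\,\mu_\beta(U).
$$

In particular, $\mu_\beta(I+\eta(I-I))\le1.1\,\mu_\beta(I)$.

*Proof:* Let $c$ be the centroid of $I$ and put $\kappa=17A^2\eta$. Since $P-P=(16A+1)(I-I)$ and $D+1\le A$, Lemma 1(b) gives $\eta(P-P)\subseteq\kappa(I-c)$. For $u\in U$ and $a\in I$, the point $(u+\kappa a)/(1+\kappa)$ lies in $U$. Hence

$$
U+\eta(P-P)\subseteq c+(1+\kappa)(U-c).
$$

This dilation lowers any point of $U$ by at most $\kappa\,\mathrm{ht}(P)\le34A^2\kappa/\beta$. It therefore multiplies $\mu_\beta(U)$ by at most $\exp(\kappa D+34A^2\kappa)\le\exp(595A^4\eta)<1.1$. ∎

### B. Key Lemmas

Surviving hypotheses may differ wherever they have not been tested, and cooling increases the weight of such places. The next lemma controls this effect. If several convex sets barely leave a common body within a thin neighborhood of it, then their union is small on a much larger region. The conclusion does not deteriorate with the number of sets.

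**Lemma 4.** Let $I\subset\mathbb R^D$ be a convex body with smallest height $s_I$. Let $E$ be a finite union of closed convex sets containing $I$, and put $U=E\cap P(I)$. Suppose that

$$
\mu_\beta\big(E\cap(I+\eta(I-I))\big)\le(1+4\chi)\,\mu_\beta(I). \tag{9}
$$

Then $\mu_\beta(U)\le e^{\alpha/2}\mu_\beta(I)$, and $U$ contains every point of $E$ of height at most $s_I+A/\beta$.

*Proof:* Put $\sigma=\eta/(8A)$ and $P=P(I)$. Each convex piece of $E$ contains $I$, so $(1-\sigma)I+\sigma U\subseteq E$. Moreover,
$$(1-\sigma)I+\sigma U\subseteq(1-\sigma)I+\sigma P=I+\eta(I-I).$$
Lemma 1(a) and (9) now give

$$
\mu_\beta(I)^{1-\sigma}\mu_\beta(U)^\sigma\le(1+4\chi)\,\mu_\beta(I).
$$

Since $4\chi/\sigma=\alpha/2$, the first assertion follows.

Next let $y\in U$ have height at most $s_I+A/\beta$, and put $q=1/(4A)$. The set $I'=(1-q)I+qy$ is contained in $U$. The map from $I$ to $I'$ raises heights by at most $qA/\beta$, so

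$$
\mu_\beta(I')\ge(1-q)^De^{-qA}\mu_\beta(I)\ge\tfrac34e^{-1/4}\mu_\beta(I)>\tfrac12\mu_\beta(I).
$$

As $\mu_\beta(U)\le e^{1/4}\mu_\beta(I)<\frac32\mu_\beta(I)$, the sets $I$ and $I'$ intersect. Thus $(1-q)a+qy=b$ for some $a,b\in I$, and

$$
y=a+4A(b-a)\in P':=I+4A(I-I). \tag{10}
$$

Finally, let $y$ be any point of $E$ of height at most $s_I+A/\beta$. Join it by a segment to a lowest point of $I$. The segment lies in $E$ and obeys the same height bound, so by (10) it has no point in $P\setminus P'$. Since $0$ is interior to $I-I$, the set $P'$ lies in the interior of $P$. The segment starts in $P$ and never meets its boundary. Hence $y\in P$, that is, $y\in U$. ∎

For round $t$, consider the conditions

$$
\mu_{\beta_t}(G_t)\le3Z(\beta_t),\qquad \mu_{\beta_t}(H_f^{\beta_t}\setminus G_t)\le3\tau Z(\beta_t), \tag{11}
$$

$$
\mu_{\beta_t}\big(G_t\cap(E_h\triangle E_f)\big)\le15\omega Z(\beta_t)\qquad\text{for all }h\in\mathcal F_t. \tag{12}
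$$

**Lemma 5.** Suppose (11) and (12) hold, and let $\beta\in[\beta_t,(1+\theta)\beta_t]$.

(a) Every $h\in\mathcal F_t$ satisfies $\mu_\beta(E_h\triangle E_f)\le\alpha Z(\beta)$.

(b) For $1\le j\le n$ and $h_1,\dots,h_j\in\mathcal F_t$,
$$
0.9\,Z(\beta)\le\mu_\beta\Big(\bigcup_{i\le j}H_{h_i}^\beta\Big)\le1.5\,Z(\beta).
$$

*Proof:* Fix $h_1,\dots,h_j\in\mathcal F_t$ with $j\le n$. Write $L=L_f^{\beta_t}$ and $H=H_f^{\beta_t}$, and define

$$
E=\bigcup_iE_{h_i},\quad I=L\cap\bigcap_iE_{h_i},\quad S_1=E_f\setminus L,\quad S_2=H\cap\bigcup_i(E_{h_i}\triangle E_f).
$$

We first bound the two exceptional sets. Since $L_f^\beta\subseteq L$, Lemma 2(a) gives $\mu_\beta(S_1)\le\chi Z(\beta)$. By (11) and (12),

$$
\mu_{\beta_t}(S_2)\le(3\tau+15n\omega)Z(\beta_t)=4\tau Z(\beta_t).
$$

Lemma 2(a) also gives $\mu_{\beta_t}(H)\ge0.9Z(\beta_t)$. Because $\theta\le1$, we have $\mathrm{ht}(L)\le A/\beta_t\le2A/\beta$, so Lemma 3 gives $\mu_\beta(H)\le1.1Z(\beta)$. By Lemma 2(b),

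$$
\mu_\beta(S_2)\le1.1\,Z(\beta)\sqrt{4e^\lambda\tau/0.9}\le\chi Z(\beta).
$$

Since $I\subseteq E_f$ and $E_f\setminus I\subseteq S_1\cup S_2$,

$$
(1-2\chi)Z(\beta)\le\mu_\beta(I)\le Z(\beta). \tag{13}
$$

In particular, $I$ is a convex body.

We next verify (9). A point of $E\cap H$ outside $S_2$ belongs to $E_f$ and to every $E_{h_i}$. If it also lies outside $S_1$, it belongs to $I$. As $I+\eta(I-I)\subseteq H$, the left side of (9) is at most

$$
\mu_\beta(I)+2\chi Z(\beta)\le(1+4\chi)\,\mu_\beta(I).
$$

So Lemma 4 applies. The inclusion $I\subseteq E_{h_i}$ gives $\min h_i\le s_I$. Therefore, with $P=P(I)$ and $U=E\cap P$,

$$
L_{h_i}^\beta\subseteq U\ \text{ for all }i,\qquad \mu_\beta(U)\le e^{\alpha/2}\mu_\beta(I). \tag{14}
$$

For (a), take $j=1$ and $h_1=h$. Lemma 2(a) and (14) give $\mu_\beta(E_h)\le e^{\alpha/2}\mu_\beta(I)/(1-\chi)$. Using (13),

$$
\mu_\beta(E_h\triangle E_f)\le\mu_\beta(E_h\setminus I)+\mu_\beta(E_f\setminus I)\le\Big(\frac{e^{\alpha/2}}{1-\chi}-1+2\chi\Big)Z(\beta)\le\alpha Z(\beta).
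$$

The last step uses $e^{\alpha/2}\le1+0.6\alpha$ and $\chi\le10^{-5}\alpha$.

For (b), every halo $H_{h_i}^\beta$ lies in $U+\eta(P-P)$ by (14). Since $\mathrm{ht}(I)\le2A/\beta$, Lemma 3 bounds the mass of their union by $1.1e^{1/4}Z(\beta)\le1.5Z(\beta)$. Each halo has mass at least $(1-\chi)\mu_\beta(E_{h_i})\ge(1-\chi)(1-2\chi)Z(\beta)\ge0.9Z(\beta)$. ∎

### C. Completing the Proof of Theorem 2

Let $\Gamma=\{(x,s):x\in\mathcal X,\ |s-f(x)|\le\zeta\}$ be the set on which the oracle may err. The family consisting of $\Gamma$ and the sets $E_h\triangle E_f$, $h\in\mathcal F$, has VC dimension at most $V+1$.

Given the past, the points of round $t$ are i.i.d. from a distribution $q_t$. By Lemma 1(c) and a union bound, with probability at least $1-\delta$ the empirical frequencies of all these sets are within $\omega$ of their $q_t$-probabilities in every executed round. Assume this event. We show by induction that (11), (12) and $f\in\mathcal F_t$ hold for all $t\le T$.

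*Initial cover.* We have $L_f^{\beta_1}\subseteq C$, so $H_f^{\beta_1}\subseteq G_1$. Lemma 3 and the bound $\beta_1f\le1$ give

$$
\mu_{\beta_1}(G_1)\le1.1\,\mathrm{vol}(\mathcal X)/\beta_1\le1.1e\,Z(\beta_1)\le3Z(\beta_1).
$$

This is (11) for $t=1$.

*Elimination.* Suppose (11) holds and $f\in\mathcal F_{t-1}$. Then $\mu_{\beta_t}(G_t)\ge(1-\chi-3\tau)Z(\beta_t)\ge Z(\beta_t)/2$. Also,

$$
\mu_{\beta_t}(\Gamma)=2\sinh(\beta_t\zeta)\,Z(\beta_t)\le3\zeta Z(\beta_t).
$$

Thus $q_t(\Gamma)\le6\zeta=\omega$, and at most $2\omega Q$ answers are wrong. It follows that $f\in\mathcal F_t$. Any $h\in\mathcal F_t$ disagrees with $f$ on at most $4\omega Q$ of the points, so $q_t(E_h\triangle E_f)\le5\omega$. Multiplying by $\mu_{\beta_t}(G_t)\le3Z(\beta_t)$ gives (12).

*Next cover.* Let $t<T$ and apply Lemma 5(b) with $\beta=\beta_{t+1}$. Each halo added in the covering step multiplies the mass of $G_{t+1}$ by more than $1+\tau$. If $n$ halos were used, that mass would be at least

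$$
0.9(1+\tau)^{n-1}Z(\beta)\ge1.8Z(\beta),
$$

contradicting Lemma 5(b). The loop therefore ends because no member of $\mathcal F_t$ qualifies for addition. This includes $f$, so

$$
\mu_\beta(H_f^\beta\setminus G_{t+1})\le\tau\mu_\beta(G_{t+1}),\qquad \mu_\beta(G_{t+1})\le1.5Z(\beta).
$$

Hence (11) holds for $t+1$, which completes the induction.

The output belongs to every $\mathcal F_t$, and the intervals $[\beta_t,(1+\theta)\beta_t]$ for $t\le T$ cover $[1/B,1]$. Lemma 5(a) proves (2).

The bound on $T$ follows from $\ln(1+\theta)\ge\theta/2$. The bound on $Q$ follows from $\omega^{-2}=\mathcal O(\tau^{-4})=\mathcal O(e^{4\lambda}A^{40}\alpha^{-8})$. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 3

### A. Proof of Corollary 1

Take $\mathcal X=2DR\,\mathbb B$ and represent each body by its gauge $f_{\mathcal C}(x)=\inf\{s>0:x\in s\mathcal C\}$. This function is continuous and convex, and $0\le f_{\mathcal C}\le2DR$ on $\mathcal X$.

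For $s>0$, the question "$f_{\mathcal C}(x)\le s$?" is the membership query "$x/s\in\mathcal C$?". For $s\le0$, the answer does not depend on $\mathcal C$. So Assumptions 1 and 2 hold with the same $V$.

For $0<s\le2D$, the section of the epigraph at height $s$ is $s\mathcal C$. At larger heights it is contained in $s\mathcal C$. Therefore (2) at $\beta=1$ implies

$$
\mathrm{vol}(\hat{\mathcal C}\triangle\mathcal C)\int_0^{2D}s^de^{-s}\,ds\le\alpha\,d!\,\mathrm{vol}(\mathcal C).
$$

The density $s^de^{-s}/d!$ has mean $D$. By Markov's inequality, the integral is at least $d!/2$. ∎

### B. Proof of Theorem 3

We first show that $BF$ is close to a member of $\mathcal F$. Draw $k$ independent records, each by choosing a uniform client and then a uniform record of that client. Their average loss $F'$ has expectation $F$.

The set $\mathcal X$ has a $(\varrho/4)$-net with at most $(9/\varrho)^d$ points. By Hoeffding's inequality, the probability that $|F'-F|>\varrho/2$ somewhere on the net is at most $2(9/\varrho)^de^{-k\varrho^2/2}<1$. By the Lipschitz property, some choice of records satisfies $\sup|F'-F|\le\varrho$. Fix it and put $f=BF'\in\mathcal F$.

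Set $N_0=(TK)^2/\delta$. Since $e^\lambda\le B$ and $\zeta$ does not depend on $V$, this is polynomial in the stated parameters. For $N\ge N_0$, the probability that some client is drawn twice is at most $\delta$. At this cost in failure probability, we may analyze the variant in which every bit follows (6).

In that variant, the $J$ bits for a query at $x$ are conditionally i.i.d. with mean $\frac12+c_\epsilon(F(x)-\frac12)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every query has $|\widetilde F(x)-F(x)|\le\varrho$. Then

$$
|B\widetilde F(x)-f(x)|\le2B\varrho=\zeta .
$$

On this event, the run coincides with one in which every answer violating Assumption 2 is corrected. Theorem 2 applies to the corrected run, so (1) holds with probability at least $1-3\delta$.

Put $\hat F=\hat f/B$. For $\beta\in[1,B]$ we have $|\beta F'-\beta F|\le\zeta/2$. Applying (1) at $\beta/B$ and the triangle inequality bounds the relative error in (8) by $\alpha e^{\zeta/2}+e^{\zeta/2}-1\le2\alpha$. The number of rounds follows from (7).

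For the last assertion, contracting $\mathcal X$ toward a minimizer shows that $\beta^d\int e^{-\beta(F-\min F)}$ is nondecreasing in $\beta$. Taking the logarithmic derivative gives $\mathbb E_{\pi_\beta}F-\min F\le d/\beta$. By (8), the sampling distribution is within total variation distance $2\alpha$ of $\pi_B$. Since $F$ takes values in $[0,1]$, the claim follows. ∎

## Appendix D: Proof of Theorem 4

The construction combines Nemirovski's chain of affine functions [8] with a wall in the sense of [9].

### A. The Hard Functions

Choose orthonormal vectors $u_1,\dots,u_M$ successively. Given the previous ones, fix an orthonormal basis of their orthogonal complement by a deterministic rule. Let $u_j$ be the normalized sum of this basis with independent random signs. There are at most $2^{dM}$ outcomes.

Put $\gamma=1/(8M)$ and define

$$
\phi_j(x)=1-\frac j{2M}-\langle u_j,x\rangle,\qquad
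W_t(x)=\max\big\{\langle w,x\rangle:\ \|w\|\le1,\ |\langle w,u_j\rangle|\le\gamma\text{ for }j\le t\big\},
$$

$$
g=\max\{2W_M,\phi_1,\dots,\phi_M\},\qquad \bar g=\max\{g,3/8\}.
$$

Both $g$ and $\bar g$ are convex, with values in $[0,2\sqrt d]$ on $\mathcal X=\sqrt d\,\mathbb B$. The class consists of all functions $32d\,g$ and $32d\,\bar g$.

The oracle for $g$ returns its value and a subgradient of the first term attaining the maximum. For the term $2W_M$, this is twice the maximizing $w$ of least norm. The oracle for $\bar g$ gives the same answer where $g\ge3/8$, and returns $(3/8,0)$ elsewhere.

The point $x^*=\sum_ju_j$ lies in $\mathcal X$ and has $g(x^*)\le2\gamma M=1/4$. By convexity,

$$
g\big((x+x^*)/2\big)\le\tfrac12\big(\bar g(x)+\tfrac14\big)\le\bar g(x)-\tfrac1{16}.
$$

Let $\psi(a)$ be either $e^{-32da}$ or $\max\{3-a,0\}^{100d}$. Both are nonincreasing and satisfy $\psi(a-1/16)\ge e^{2d}\psi(a)$ for $a\ge0$. A change of variables gives

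$$
\int_{\mathcal X}\psi(g)\ge2^{-d}e^{2d}\int_{\mathcal X}\psi(\bar g)\ge e^d\int_{\mathcal X}\psi(\bar g). \tag{15}
$$

In particular, the density proportional to $e^{-32dg}$ gives mass at most $e^{-d}$ to $\{g\ge3/8\}$.

### B. One Vector Is Revealed per Round

Fix $t\le M$. Let $x_\perp$ be the component of $x$ orthogonal to $u_1,\dots,u_{t-1}$, and put $r=\|x_\perp\|$. Call $x$ *$t$-typical* if $|\langle u_j,x\rangle|\le\gamma r$ for all $j\ge t$. Define

$$
g_t=\max\{2W_{t-1},\phi_1,\dots,\phi_t\},
$$

with the same oracle rule as for $g$. This oracle depends only on $u_1,\dots,u_t$.

**Lemma 6.** At a $t$-typical point $x$, the oracles for $g$, $\bar g$ and $g_t$ agree, and $g(x)\ge3/8$.

*Proof:* The least-norm maximizer $w$ for $W_{t-1}(x)$ lies in $\mathrm{span}(u_1,\dots,u_{t-1},x)$, because projection onto this span preserves the objective and the constraints. Typicality then gives $|\langle w,u_j\rangle|\le\gamma$ for $j\ge t$. So $w$ is also the least-norm maximizer for $W_M(x)$. Testing $x_\perp/r$, or $0$ if $r=0$, shows that

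$$
W_M(x)=W_{t-1}(x)\ge r .
$$

If $r\le1$, then $\phi_t(x)-\phi_j(x)\ge\frac1{2M}-2\gamma>0$ for $j>t$, and $\phi_t(x)\ge\frac12-\gamma\ge\frac38$.

If $r>1$, then $\phi_j(x)\le1+\gamma r<2r\le2W_M(x)$ for $j>t$, and $g(x)>2$.

In both cases $g(x)\ge3/8$, and no $\phi_j$ with $j>t$ attains the maximum. ∎

### C. Completing the Proof of Theorem 4

Fix the algorithm's random seed. If it outputs a point, treat that point as a query in one extra round, so there are at most $M$ rounds. Consider the ideal run in which round $t$ is answered using $g_t$. Its queries in round $t$ depend only on $u_1,\dots,u_{t-1}$.

For such a query and $j\ge t$, condition on $u_1,\dots,u_{j-1}$. Since $M\le d/2$, Hoeffding's inequality gives

$$
\Pr\big[|\langle u_j,x\rangle|>\gamma r\big]\le2e^{-\gamma^2d/4}=2e^{-d/(256M^2)}\le\frac1{100Qd}.
$$

There are at most $QM^2\le Qd$ pairs of a query and an index. With probability at least $0.99$, every query is therefore typical for its round. By Lemma 6 and induction on the rounds, the real runs on $g$ and $\bar g$ then both coincide with the ideal run. The same probability bound holds after averaging over the seed.

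For (i), the output lies in $\{g\ge3/8\}$ with probability at least $0.99$ on average over the instances, and hence for some instance. The target gives this set mass at most $e^{-d}$, and $M\ge1$ forces $d\ge256$.

For (ii), the two runs give the same output with probability at least $0.99$. By (15), no number is within a factor $e^{d/3}$ of both integrals. The two average success probabilities sum to at most $1.01$, so some instance has success probability at most $0.505$.

For volume, associate with $h\in\{g,\bar g\}$ the convex body

$$
\mathcal C_h=\{(x,y)\in\mathcal X\times\mathbb R^{100d}:\ h(x)+\|y\|\le3\}.
$$

Since $0\le h$ everywhere and $h\le2$ on the unit ball, we have $\mathbb B\subseteq\mathcal C_h\subseteq(\sqrt d+3)\mathbb B$. One value of $h$ answers a membership query. The volume of $\mathcal C_h$ is a fixed multiple of $\int_{\mathcal X}\max\{3-h,0\}^{100d}$, so (15) and the argument for (ii) apply. ∎

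## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] Y. Li, S. Wang, T.-H. Chang and C.-Y. Chi, "Federated stochastic primal-dual learning with differential privacy," arXiv:2204.12284, 2022.

[3] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[4] M. Dyer, A. Frieze and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, 1991.

[5] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

[6] C. Gao, A. Lowy, X. Zhou and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," *ICML*, 2024.

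[7] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," *STOC*, 2020.

[8] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[9] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[10] A. Jambulapati, A. Sidford and K. Tian, "Closing the computational-query depth gap in parallel stochastic convex optimization," arXiv:2406.07373, 2024.

[11] N. Anari, S. Chewi and T.-D. Vuong, "Fast parallel sampling under isoperimetry," *COLT*, 2024.

[12] H. Zhou, B. Wang and M. Sugiyama, "The adaptive complexity of parallelized log-concave sampling," *ICLR*, 2025.

[13] E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849, 2026.

[14] L. Lovász and S. Vempala, "Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm," *J. Comput. Syst. Sci.*, 2006.

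[15] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," *FOCS*, 2006.

[16] Y. P. Liu, R. Peng, A. Stepin and C. Tang, "Near-optimal oracle bounds for isotropic rounding," arXiv:2610.06706, 2026.

[17] D. Cohn, L. Atlas and R. Ladner, "Improving generalization with active learning," *Machine Learning*, 1994.

[18] A. Blum, K. Ligett and A. Roth, "A learning theory approach to non-interactive database privacy," *STOC*, 2008.

[19] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, 1965.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973; see also R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, 2002.

[21] P. C. Hammer, "The centroid of a convex body," *Proc. Amer. Math. Soc.*, 1951.

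[22] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999, ch. 4.

[23] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[24] A. R. Klivans, R. O'Donnell and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," *FOCS*, 2008.
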